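\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\UU{\boldsymbol{U}}
\def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}}
\def\ZZ{\boldsymbol{Z}}
\def\BB{\boldsymbol{B}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\vv{\boldsymbol{v}}
\def\ww{\boldsymbol{w}}
\def\one{\boldsymbol{1}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\CS{\mathcal{C}_d^{\Sigma}}
\def\Rd{\mathcal{R}_d}
\def\W{\mathsf{W}}

\begin{document}

\title{Minimal dependence copulas and the arithmetic of their sums}
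\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\Sigma$-countermonotonic copulas model minimal dependence, but the sum of their components need not be constant. We ask which distributions this sum can have, and we find an arithmetic obstruction. The density of its absolutely continuous part is a rational number almost everywhere, and in a given dimension only finitely many values are possible below any bound. Conversely, in every dimension $d\ge3$, a histogram with equal bins is the distribution of such a sum, up to location and scale, if and only if its bin probabilities are positive and rational. In particular, $\Sigma$-countermonotonic copulas that are not joint mixes exist in every even dimension $d\ge4$, in contrast with the symmetric Bernoulli case. We also prove that, in odd dimension, the extremal copulas found by Mutti and Semeraro are exactly the $\Sigma$-countermonotonic copulas whose sum is largest in convex order.
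\end{abstract}

\section{Introduction}

The sum of two risks with given marginal distributions is smallest in convex order when the risks are countermonotonic. For three or more risks there are several competing notions of extremal negative dependence. One is joint mixability, which requires the sum to be constant (see \cite{wang2016joint}). Another is $\Sigma$-countermonotonicity, introduced in \cite{puccetti2015extremal}, which requires the sum of any group of components to be countermonotonic with the sum of the others. The second property is attainable for all marginal distributions, and it is necessary for the sum to be smallest in convex order. It is also the stopping rule of the block rearrangement algorithm of \cite{bernard2016algorithms}, a refinement of the algorithm of \cite{puccetti2012computation}.

Less is known about what $\Sigma$-countermonotonicity implies for the sum. For Bernoulli marginals, the authors of \cite{cossette2025extremal} prove that it is equivalent to minimality in convex order, so that it determines the distribution of the sum. For other marginals the equivalence can fail, as examples in \cite{bernard2016algorithms} and \cite{puccetti2015extremal} show. In \cite{mutti2023symmetric}, Mutti and Semeraro use symmetric Bernoulli distributions to build $\Sigma$-countermonotonic copulas in every dimension $d$. If $d$ is even, their copulas are joint mixes, as are all the $\Sigma$-countermonotonic symmetric Bernoulli vectors. If $d$ is odd, the sum is uniform on an interval of length one, although uniform marginals admit a joint mix \cite{gaffke1981class}.

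These two cases suggest our question: which distributions can the sum of a $\Sigma$-countermonotonic copula have? For unrestricted copulas the answer is an inequality. By \cite{mao2019sums}, if $d\ge3$, the possible distributions are those dominated in convex order by the uniform distribution on $[0,d]$. To our knowledge, the question has not been considered under $\Sigma$-countermonotonicity.

Our main result is that the answer involves arithmetic. The density of the absolutely continuous part of the sum takes rational values almost everywhere, and these values belong to a set that depends only on $d$ and has no accumulation point. Thus the sum is never triangular, never truncated normal, and never uniform on an interval of irrational length. We then prove a converse for every $d\ge3$. Every step density without gaps, with commensurable heights and commensurable widths, is attained after a change of location and scale. The two results together characterize the attainable histograms. They also show that the equivalence between $\Sigma$-countermonotonicity and constant sum, valid for symmetric Bernoulli vectors of even dimension, fails for copulas in every even dimension $d\ge4$. We do not describe all the attainable distributions: singular parts and steps with incommensurable widths are not classified.

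The same analysis locates the copulas of \cite{mutti2023symmetric} within the class. In odd dimension they are the riskiest $\Sigma$-countermonotonic copulas, and this property characterizes them.

The obstruction comes from an algebraic representation of the level sets of the sum. At Lebesgue almost every level, the conditional distribution of the vector has finite support, and its weights solve a linear system with a symmetric integer matrix. The mechanism recalls Dehn's theorem that a rectangle tiled by finitely many squares has commensurable sides \cite{dehn1903}, in the electrical form of \cite{brooks1940}. The construction borrows two classical devices. One is the addition of a leading digit to a uniform vector, as in iterated Latin hypercube sampling \cite{craiu2005}. The other is the hexagonal density used in the Colonel Blotto game \cite{gross1950} and in balanced sampling \cite{bubenik2007}, of which we need a shifted discrete version.

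Section~\ref{sec:representation} presents the algebraic representation, with proofs in Appendix~\ref{app:representation}. Section~\ref{sec:restrictions} derives the restrictions on the density and the bounds in convex order. Section~\ref{sec:attainable} contains the converse results, whose proofs are in Appendix~\ref{app:attainable}. Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Algebraic representation of the level sets}\label{sec:representation}

This section describes a $\Sigma$-countermonotonic copula conditionally on the value of its sum. Let $d\ge2$. For $\xx\in\RR^d$ and $J\subseteq\{1,\dots,d\}$, we write $x_J=\sum_{j\in J}x_j$ and $x_\bullet=x_1+\dots+x_d$. We denote by $\one$ a vector of ones. The words ``almost every'' always refer to Lebesgue measure.

\begin{definition}
A pair $(X,Y)$ is countermonotonic if $(X-X')(Y-Y')\le0$ almost surely, where $(X',Y')$ is an independent copy. A random vector $\UU$ is $\Sigma$-countermonotonic if $(U_J,U_{J^c})$ is countermonotonic for every $J$. It is a joint mix if $U_\bullet$ is almost surely constant.
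\end{definition}

We write $\UU\in\CS$ if $\UU$ is a $\Sigma$-countermonotonic vector with $d$ standard uniform components, and we identify $\UU$ with its copula. We set $S=U_\bullet$. We denote by $[a,b]$ the smallest closed interval that carries $S$, and by $\rho$ the density of the absolutely continuous part of its distribution. Joint mixes correspond to $a=b$.

By continuity, any two points $\xx,\yy$ in the support of $\UU\in\CS$ satisfy
\begin{equation}\label{eq:support}
(x_J-y_J)(x_{J^c}-y_{J^c})\le0\quad\text{for every }J.
\end{equation}
Since $U_j$ is continuous and countermonotonic with $S-U_j$, the latter is almost surely a non-increasing function of $U_j$. Hence we can fix functions $h_j\colon[0,1]\to\RR$ such that
\begin{equation}\label{eq:profile}
S=h_j(U_j)\ \text{almost surely},\qquad h_j(u')-h_j(u)\le u'-u\quad\text{for }u<u'.
\end{equation}
The function $h_j$ may fall at any speed, and may jump down, but it climbs with slope at most one.

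\begin{definition}
A point $u\in(0,1)$ is a crossing of the level $s$ in coordinate $j$ if $h_j(u)=s$ and $h_j$ has a finite non-zero derivative at $u$. Its velocity is $v_j(u)=1/h_j'(u)$. It is an upcrossing if $v_j(u)>0$ and a downcrossing otherwise. The set of these crossings is denoted by $\Gamma_j(s)$.
\end{definition}

By~\eqref{eq:profile}, every upcrossing has velocity at least one. The first proposition relates the crossings to the density.

\begin{proposition}\label{prop:crossings}
Let $\UU\in\CS$. For almost every $s\in(a,b)$ and every $j$:
\begin{enumerate}
\item\label{it:density} $\rho(s)=\sum_{u\in\Gamma_j(s)}|v_j(u)|<\infty$;
\item\label{it:ivp} if $u<u'$ and $h_j(u)<s<h_j(u')$, then $(u,u')$ contains an upcrossing of $s$;
\item\label{it:count} $\Gamma_j(s)$ contains at most $\rho(s)$ upcrossings, and its downcrossings outnumber its upcrossings by at most one;
\item\label{it:lower} $\rho(s)\ge1$.
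\end{enumerate}
\end{proposition}

The second proposition links the $d$ coordinates to each other.

\begin{proposition}\label{prop:levels}
Let $\UU\in\CS$. For almost every $s\in(a,b)$, the conditional distribution of $\UU$ given $S=s$ has a finite support $F_s\subseteq\Gamma_1(s)\times\dots\times\Gamma_d(s)$. The weights $w(\xx)=\rho(s)\,\PP(\UU=\xx\mid S=s)$ satisfy
\begin{equation}\label{eq:marginal}
\sum_{\xx\in F_s:\,x_j=u}w(\xx)=|v_j(u)|,\qquad u\in\Gamma_j(s),\quad j=1,\dots,d.
\end{equation}
Moreover, for every $\xx\in F_s$,
\begin{equation}\label{eq:velocity}
\sum_{j=1}^dv_j(x_j)=1,
\end{equation}
and
\begin{equation}\label{eq:subsets}
\sum_{j\in J}v_j(x_j)\notin(0,1)\quad\text{for every }J.
\end{equation}
\end{proposition}

We can eliminate the velocities from these equations. Let $A_s$ be the matrix indexed by $F_s$ with entries
\[
A_s(\xx,\yy)=\sum_{j:\,x_j=y_j}\operatorname{sign}v_j(x_j).
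\]
It is symmetric, and its entries are integers between $-d$ and $d$. Substituting~\eqref{eq:marginal} into~\eqref{eq:velocity}, we find that the vector $\ww$ of the weights satisfies
\begin{equation}\label{eq:system}
A_s\ww=\one,\qquad \rho(s)=\one^\top\ww.
\end{equation}

\section{Rational densities and maximal convex sums}\label{sec:restrictions}

In Section~\ref{sec:rational} we use the system~\eqref{eq:system} to restrict the values of $\rho$. In Section~\ref{sec:convex} we deduce bounds on the aggregate risk. The following copulas play a special role in both.

\begin{definition}
Let $d$ be odd and let $U$ be standard uniform. A balanced extremal copula is the distribution of a vector with $(d+1)/2$ components equal to $U$ and the other $(d-1)/2$ equal to $1-U$.
\end{definition}

These are the copulas of odd dimension that are proved to be $\Sigma$-countermonotonic in Section~3.2.1 of \cite{mutti2023symmetric}. Their sum is $(d-1)/2+U$, so $\rho=1$ on $(a,b)$.

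\subsection{The values of the density}\label{sec:rational}

Let $\Rd$ be the set of the numbers $c$ such that, for some $\UU\in\CS$, we have $\rho=c$ on a subset of $(a,b)$ with positive Lebesgue measure. The next theorem is our main result.

\begin{theorem}\label{thm:rational}
The set $\Rd$ consists of rational numbers and has finitely many elements in every bounded interval. For every $\UU\in\CS$, we have $\rho(s)\in\Rd$ for almost every $s\in(a,b)$.
\end{theorem}

\begin{proof}
Let $s$ be a level at which Propositions~\ref{prop:crossings} and~\ref{prop:levels} hold. The system $A_s\ww=\one$ has integer coefficients and a real solution, so it also has a rational solution $\ww'$, which we can choose as a function of $A_s$ alone. Since $A_s$ is symmetric,
\[
\rho(s)=\one^\top\ww=(A_s\ww')^\top\ww=(\ww')^\top A_s\ww=(\ww')^\top\one .
\]
Thus $\rho(s)$ is rational and is determined by $A_s$, even when $A_s$ is singular.

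Fix $c>0$. If $\rho(s)\le c$, Point~\ref{it:count} of Proposition~\ref{prop:crossings} shows that $A_s$ has order at most $(2c+1)^d$. There are finitely many such matrices with integer entries in $[-d,d]$. Hence, for almost every $s$ with $\rho(s)\le c$, the value $\rho(s)$ lies in a finite set of rationals that depends only on $c$ and $d$. This proves the first statement. It also shows that $\rho$ takes countably many values outside a null set. Discarding the values that are taken on null sets gives the second statement.
\end{proof}

\begin{corollary}\label{cor:continuous}
Let $\UU\in\CS$. If a version of $\rho$ is continuous on an open subinterval of $(a,b)$, then it is a rational constant there. In particular, if $S$ has a density that is continuous on $(a,b)$, then $S$ is uniform and $b-a$ is rational.
\end{corollary}

\begin{proof}
The set $\Rd$ is closed and discrete. A continuous function that belongs to it almost everywhere on an open interval belongs to it everywhere on that interval, and is therefore constant.
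\end{proof}

\begin{remark}
The proofs of these two results use countermonotonicity only for the $d$ pairs $(U_j,S-U_j)$. The rationality and discreteness of the values therefore hold under this weaker assumption, which is the stopping rule of the algorithm in \cite{puccetti2012computation}.
\end{remark}

The other subsets $J$ enter through~\eqref{eq:subsets}. They determine the smallest elements of $\Rd$, and they separate odd from even dimensions.

\begin{proposition}\label{prop:gap}
If $d$ is odd, the only element of $\Rd$ smaller than $2$ is $1$. If $d$ is even, $\Rd$ has no element smaller than $2$.
\end{proposition}

\begin{proof}
The balanced extremal copulas show that $1\in\Rd$ for odd $d$. Now let $s$ be a level at which Propositions~\ref{prop:crossings} and~\ref{prop:levels} hold, and suppose that $\rho:=\rho(s)<2$. We prove that $\rho=1$ and that $d$ is odd.

Every coordinate has at most one upcrossing. A coordinate without upcrossings has a single crossing, with velocity $-\rho$. Let $n$ be the number of such coordinates, and let $I$ be the set of the other coordinates. For $j\in I$, write the velocity of the upcrossing as $\rho-e_j\ge1$. Then $0\le e_j<1$, and the absolute velocities of the downcrossings in coordinate $j$ add up to $e_j$.

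Fix $\xx\in F_s$, and let $I_+(\xx)$ and $I_-(\xx)$ be the sets of the $j\in I$ with $v_j(x_j)>0$ and $v_j(x_j)<0$, respectively. By~\eqref{eq:velocity}, $1\le\rho(|I_+(\xx)|-n)$, so $|I_+(\xx)|\ge n+1$. We build a set $J$ in stages. We start from one element of $I_+(\xx)$. We then add, one pair at a time, $n$ pairs made of a new element of $I_+(\xx)$ and a new coordinate outside $I$. Finally, we add the elements of $I_-(\xx)$ one at a time.

The sum of the velocities over $J$ is initially at least $1$, and each stage changes it by an amount in $(-1,0]$. By~\eqref{eq:subsets}, it remains at least $1$. The coordinates left outside $J$ have positive velocities, so by~\eqref{eq:velocity} there are none. Therefore $|I_+(\xx)|=n+1$, and $k:=|I_-(\xx)|=d-2n-1$ does not depend on $\xx$. Equation~\eqref{eq:velocity} now reads
\begin{equation}\label{eq:deficit}
\sum_{j\in I_+(\xx)}e_j+\sum_{j\in I_-(\xx)}|v_j(x_j)|=\rho-1 .
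\end{equation}
Using~\eqref{eq:marginal} twice and then~\eqref{eq:deficit}, we obtain
\begin{align*}
k\rho&=\sum_{\xx\in F_s}w(\xx)|I_-(\xx)|=\sum_{j\in I}e_j\le\sum_{j\in I}e_j(\rho-e_j)\\
&=\sum_{\xx\in F_s}w(\xx)\sum_{j\in I_+(\xx)}e_j\le\rho(\rho-1)<\rho .
\end{align*}
Thus $k=0$. It follows that $d=2n+1$ and that every $e_j$ is zero, and~\eqref{eq:deficit} gives $\rho=1$.
\end{proof}

The next example shows that the distribution of $S$ can vary continuously although the values of its density cannot.

\begin{example}\label{ex:family}
Let $d=3$ and $\alpha\in[\frac13,\frac12]$. Spread the mass $dt$ along each of the segments
\begin{align*}
&(\alpha-t,\ 1-\alpha+t,\ \alpha+t), &&0<t<\alpha,\\
&(\alpha+t,\ 1-2\alpha-t,\ 2\alpha+t), &&0<t<1-2\alpha,\\
&(1-t,\ 1-2\alpha+t,\ t), &&0<t<\alpha.
\end{align*}
In each coordinate the three projections tile $[0,1]$, so this is a copula. As $U_1$ increases, $S-U_1$ falls from $1+2\alpha$ to $1$, stays there, and falls to $1-2\alpha$. As $U_2$ increases, $S-U_2$ falls from $2-\alpha$ to $3\alpha$, and then takes the values $1$ and $2\alpha$. As $U_3$ increases, $S-U_3$ takes the values $2-2\alpha$, $1$ and $1-\alpha$. Hence the copula is $\Sigma$-countermonotonic.

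The density of $S$ equals $3$ on $(1+\alpha,2-\alpha)$ and $1$ on the rest of $(2-2\alpha,1+2\alpha)$. The corresponding matrices $A_s$ are the identity matrices of order three and one. For $\alpha=\frac12$ we obtain a balanced extremal copula, and for $\alpha=\frac13$ the sum is uniform on $[\frac43,\frac53]$.
\end{example}

\subsection{The largest sum in convex order}\label{sec:convex}

We write $X\le_{cx}Y$ if $\E[\phi(X)]\le\E[\phi(Y)]$ for all convex functions $\phi$. The smallest sum in $\CS$ is the constant one. A lower bound on the density gives a bound in the opposite direction.

\begin{theorem}\label{thm:convex}
Let $\UU\in\CS$ and let $U$ be standard uniform. Set $\ell_d=1$ if $d$ is odd and $\ell_d=\frac12$ if $d$ is even. Then $b-a\le\ell_d$ and
\begin{equation}\label{eq:cx}
S\le_{cx}\frac d2+\ell_d\Big(U-\frac12\Big).
\end{equation}
If $d$ is odd, the two sides of~\eqref{eq:cx} have the same distribution if and only if $\UU$ has a balanced extremal copula.
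\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rational} and Proposition~\ref{prop:gap}, $\rho\ge1/\ell_d$ almost everywhere on $(a,b)$. Hence the quantile function $Q$ of $S$ is Lipschitz with constant $\ell_d$, and $b-a\le\ell_d$. The function $Q(p)-\frac d2-\ell_d(p-\frac12)$ is non-increasing and has integral zero on $(0,1)$. Its integral over every interval $(p,1)$ is therefore non-positive, which is the quantile criterion for~\eqref{eq:cx} (Theorem 3.A.5 in \cite{shaked2007}).

Let $d$ be odd. The balanced extremal copulas give equality. Conversely, suppose that $S$ is uniform on $[a,a+1]$. By Points~\ref{it:density} and~\ref{it:count} of Proposition~\ref{prop:crossings}, for almost every $s$ each $\Gamma_j(s)$ consists of a single point $\phi_j(s)$. By Proposition~\ref{prop:levels}, $U_j=\phi_j(S)$ almost surely. Let $E$ be the set of the levels at which both propositions hold, $\rho(s)=1$ and $\sum_j\phi_j(s)=s$. It has full measure in $(a,b)$.

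Let $s<t$ be in $E$, and suppose that $\phi_j(s)<\phi_j(t)$. Between these two points $h_j$ stays in $[s,t]$, because otherwise Point~\ref{it:ivp} would give a second crossing of $s$ or of $t$. Thus $\phi_j(t)-\phi_j(s)\le\PP(s\le S\le t)=t-s$, and~\eqref{eq:profile} gives the reverse inequality. Therefore, for all $s<t$ in $E$,
\[
\frac{\phi_j(t)-\phi_j(s)}{t-s}\in(-\infty,0]\cup\{1\}.
\]
These $d$ quotients add up to one, so each is at least $2-d$. Hence $\phi_j$ extends to a Lipschitz function on $[a,b]$. Its difference quotient is continuous on the connected set $\{s<t\}$, so it is either always $1$ or always non-positive. Thus $\phi_j$ is monotone and, since $U_j$ is uniform, $U_j=S-a$ or $U_j=1-(S-a)$. Since the components add up to $S$, the first case occurs exactly $(d+1)/2$ times.
\end{proof}

In particular, the variance of $S$ is at most $1/12$ in odd dimension and at most $1/48$ in even dimension. We do not claim that the bound for even $d$ is sharp.

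\section{Attainable distributions}\label{sec:attainable}

This section shows that the arithmetic obstruction still leaves many possible distributions. We say that a random variable $T$ with finite mean is \emph{attainable} in dimension $d$ if there are $\UU\in\CS$ and $\lambda>0$ such that $S$ has the distribution of $\frac d2+\lambda(T-\E[T])$. The scale factor is needed because of Theorem~\ref{thm:convex}. Positive numbers are commensurable if their ratios are rational.

\begin{theorem}\label{thm:steps}
Let $d\ge3$. Suppose that the density of $T$ is a positive constant on each of finitely many consecutive bounded intervals, and zero elsewhere. If these constants are commensurable and the lengths of the intervals are commensurable, then $T$ is attainable in dimension $d$. The copula can be chosen with support on finitely many segments.
\end{theorem}

Keeping track of the scale in the construction, we find that every rational fractional part occurs in $\Rd$. Thus ``rational'' cannot be replaced by ``integer'' in Theorem~\ref{thm:rational}, and the denominators are unbounded in each dimension $d\ge3$.

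\begin{theorem}\label{thm:fraction}
Let $d\ge3$ and $c\in\mathbb{Q}$. There exists $\UU\in\CS$ whose sum is uniform on an interval, with a density that differs from $c$ by an integer.
\end{theorem}

The construction reverses the analysis of Section~\ref{sec:representation}. We first design periodic, piecewise linear functions $h_j$ that satisfy the inequality in~\eqref{eq:profile}. We then couple their linear pieces so that the sum has the required value modulo the period, and we remove the remaining multiple of the period with a leading digit. This makes each component countermonotonic with the sum of the others. Finally, for each larger set $J$, a further digit moves apart the values that $U_J$ takes on different segments.

We now combine necessity and sufficiency. A \emph{histogram} is a distribution whose density is constant on each of finitely many consecutive intervals of equal length, called bins, and zero elsewhere. We take the first and the last bin to have positive probability.

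\begin{corollary}\label{cor:histogram}
Let $d\ge3$. A histogram is attainable in dimension $d$ if and only if the probabilities of all its bins are positive and rational.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:steps}. If the histogram is attainable, its bin probabilities are proportional to the values of $\rho$ on the bins. These values are positive by Proposition~\ref{prop:crossings} and rational by Theorem~\ref{thm:rational}. Since the probabilities add up to one, they are rational.
\end{proof}

Histograms with positive rational probabilities are weakly dense among all the distributions on $\RR$. Hence every shape can be approximated by attainable ones, although Corollary~\ref{cor:continuous} excludes every non-constant density that is continuous inside its range. The histogram with a single bin gives the last result of this section.

\begin{corollary}
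In every dimension $d\ge3$, even or odd, there is a $\Sigma$-countermonotonic copula whose sum is continuous. In particular, it is not a joint mix.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For Bernoulli marginals, $\Sigma$-countermonotonicity determines the distribution of the sum. For uniform marginals and $d\ge3$, it allows a dense family of shapes, but it confines the density to a discrete set of rational numbers. Three questions remain. We do not know whether the sum can have a singular continuous part. Example~\ref{ex:family} with irrational $\alpha$ shows that the widths of the steps need not be commensurable, and we do not know which widths are possible in general. Finally, we have not determined the largest variance of the sum in even dimension $d\ge4$, which by our results is positive and at most $1/48$.

\appendix

\section{Proofs of Section~\ref{sec:representation}}\label{app:representation}

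We use the area formula in the following form (it follows from Theorems 3.1.8 and 3.2.5 in \cite{federer1969}). If $h$ has a finite derivative at every point of a Borel set $D\subseteq\RR$, then for every Borel function $\varphi\ge0$,
\begin{equation}\label{eq:area}
\int_D\varphi(u)|h'(u)|\,du=\int_\RR\ \sum_{u\in D:\,h(u)=s}\varphi(u)\,ds .
\end{equation}
In particular, $h(\{h'=0\})$ is a null set.

\begin{proof}[Proof of Proposition~\ref{prop:crossings}]
Let $\mathcal N$ be a Borel null set that contains $h_j(\{h_j'=0\})$ for every $j$. By~\eqref{eq:profile}, $h_j$ is differentiable almost everywhere. Hence~\eqref{eq:area} gives, for every Borel function $\varphi\ge0$,
\begin{equation}\label{eq:disintegration}
\E\big[\varphi(U_j,S)\,1_{\{S\notin\mathcal N\}}\big]=\int_\RR\ \sum_{u\in\Gamma_j(s)}\varphi(u,s)|v_j(u)|\,ds .
\end{equation}
Taking $\varphi$ to be a function of $s$ alone proves Point~\ref{it:density}.

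For Point~\ref{it:ivp}, write $h=h_j$. For a rational $q\in(0,1)$, let $H_q(t)=\sup_{[q,t]}h$, $t\in[q,1]$. By~\eqref{eq:profile}, $H_q$ is non-decreasing and Lipschitz. Consider the points of $(q,1)$ at which $h$ or $H_q$ is not differentiable, or $H_q'=0$. Their image under $H_q$ is a null set. Let $s$ lie outside all these countably many images, and let $u<u'$ satisfy $h(u)<s<h(u')$.

By~\eqref{eq:profile}, there is a rational $q\in(u,u')$ with $h(q)<s$. Then $H_q(q)<s<H_q(u')$. Let $t\in(q,u')$ be the first point with $H_q(t)=s$. Both $h$ and $H_q$ are differentiable at $t$, and $H_q'(t)>0$. Since $H_q<s$ before $t$ and $h$ is continuous at $t$, we have $h(t)=s$. The non-negative function $H_q-h$ vanishes at $t$, so $h'(t)=H_q'(t)>0$. Thus $t$ is an upcrossing.

Every upcrossing contributes at least one to the sum in Point~\ref{it:density}, so there are at most $\rho(s)$ of them. If $u<u'$ are downcrossings, then $h<s$ just after $u$ and $h>s$ just before $u'$. By Point~\ref{it:ivp} there is an upcrossing between them. This proves Point~\ref{it:count}.

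Finally, since $a<s<b$, there are realizations $\xx$ and $\yy$ of $\UU$ such that $h_j(x_j)=x_\bullet<s<y_\bullet=h_j(y_j)$ for every $j$. For some $j$ we have $x_j<y_j$. That coordinate has an upcrossing of $s$, and Point~\ref{it:lower} follows from Point~\ref{it:density}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
Since $\rho\ge1$ almost everywhere on $(a,b)$, a property that holds almost surely for the level $S$ holds for almost every $s\in(a,b)$. By~\eqref{eq:disintegration}, for almost every such $s$, the conditional distribution of $U_j$ given $S=s$ is concentrated on $\Gamma_j(s)$ and gives mass $|v_j(u)|/\rho(s)$ to $u$. The sets $\Gamma_j(s)$ are finite. This proves the first statement and~\eqref{eq:marginal}.

Let $G$ be the set of the points $\xx$ in the support of $\UU$ such that $x_j\in\Gamma_j(x_\bullet)$ for every $j$. The isolated points of $G$ are countably many, so they lie on countably many levels. Therefore, for almost every $s$, each $\xx\in F_s$ is a non-isolated point of $G$. Let $\xx^n\in G\setminus\{\xx\}$ converge to $\xx$. Since $h_j(x^n_j)-h_j(x_j)=x^n_\bullet-x_\bullet$ and $h_j'(x_j)\ne0$, we have
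\[
x_j^n-x_j=\big(v_j(x_j)+o(1)\big)(x^n_\bullet-x_\bullet),\qquad j=1,\dots,d .
\]
In particular, $x^n_\bullet\ne x_\bullet$ for large $n$. Summing over $j$ and dividing by $x^n_\bullet-x_\bullet$ gives~\eqref{eq:velocity}. Now apply~\eqref{eq:support} to $\xx^n$ and $\xx$, and divide by $(x^n_\bullet-x_\bullet)^2$. In the limit, $v=\sum_{j\in J}v_j(x_j)$ satisfies $v(1-v)\le0$, which is~\eqref{eq:subsets}.
\end{proof}

\section{Proofs of Section~\ref{sec:attainable}}\label{app:attainable}

We need three lemmas on discrete vectors. For $M\ge1$, let $D_M=\{-M,\dots,M\}$. A \emph{digit vector} is a random vector with sum zero whose components are uniform on $D_M$.

\begin{lemma}\label{lem:hexagon}
Let $\kappa\in D_M$. On $\{\zz\in D_M^3:z_\bullet=\kappa\}$, consider the weights $\omega(\zz)=\max(|z_1|,|z_2|,|z_3|,|\kappa|)$. Then
\[
\sum_{\zz:\,z_i=u}\omega(\zz)=M(M+1)+\kappa u,\qquad u\in D_M,\quad i=1,2,3.
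\]
\end{lemma}

\begin{proof}
Let $K=\max(|u|,|\kappa|)$. For $k\ge K$, there are $2k+1-|\kappa-u|$ pairs of integers in $[-k,k]$ with sum $\kappa-u$. Hence the sum equals
\[
K(2K+1-|\kappa-u|)+2\sum_{k=K+1}^Mk=M(M+1)+K^2-K|\kappa-u| .
\]
Considering which of $\pm u$, $\pm\kappa$ equals $K$, we see that $K^2-K|\kappa-u|=\kappa u$.
\end{proof}

The case $\kappa=0$ gives a digit vector of dimension three. Together with pairs $(Z,-Z)$, it gives digit vectors of every dimension greater than one.

\begin{lemma}\label{lem:residue}
Let $2\le|J|\le d-2$ and $k\in\mathbb Z$. There is a $d$-dimensional digit vector $\ZZ$ with $Z_J\equiv k\pmod{2M+1}$.
\end{lemma}

\begin{proof}
Fix $i\in J$ and $j\notin J$. Take a digit vector indexed by $J$ and one indexed by $J^c$, coupled so that $Z_j=-Z_i$. Replace $(Z_i,Z_j)$ by $(Z_i',-Z_i')$, where $Z_i'\in D_M$ is congruent to $Z_i+k$ modulo $2M+1$.
\end{proof}

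We call a random vector $\YY=(Y_1,\dots,Y_d)$ with finitely many values \emph{connected} if every random variable that is a function of each single $Y_i$ is almost surely constant.

\begin{lemma}\label{lem:carry}
Let $d\ge3$, let $\YY$ be connected, and let $\kappa(\YY)$ be integer-valued with mean zero. For every sufficiently large $M$ there is a random vector $\ZZ$, defined jointly with $\YY$, such that $Z_\bullet=\kappa(\YY)$ and, for each $i$, $Z_i$ is uniform on $D_M$ and independent of $Y_i$.
\end{lemma}

\begin{proof}
We first prove the following claim. If $\boldsymbol\psi\in\RR^d$ has an integer sum $\kappa$, then for all large $M$ there is a vector $\ZZ$ with $Z_\bullet=\kappa$ and
\begin{equation}\label{eq:tilt}
\PP(Z_i=u)=\frac{M(M+1)+3\psi_iu}{(2M+1)M(M+1)},\qquad u\in D_M,\quad i=1,\dots,d .
\end{equation}

Let $d=3$ and $M\ge4|\kappa|$. Let $\chi$ be the uniform probability mass function on the integers in $[M/4,M/2]$. For $x,y\in D_M$, set
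\[
g(x,y)=x^+\chi(-y)-x^-\chi(y)+\tfrac12M(M+1)\chi(-x)\chi(y),
\]
where $x^\pm=\max(\pm x,0)$. Summing, we find $\sum_yg(u,y)-\sum_xg(x,u)=u$. The function $g$ is bounded by a constant independent of $M$. Where it is not zero, $|x+y|\le3M/4$ and $|y|\ge M/4$, so that $\kappa-x-y\in D_M$.

Therefore the signed weights $\eta(\zz)=g(z_1,z_2)-g(z_2,z_1)$ on $\{\zz\in D_M^3:z_\bullet=\kappa\}$ have marginals $u$, $-u$ and $0$, and $\omega\ge M/4$ on their support. The numbers $3\psi_i-\kappa$ add up to zero. Hence, adding to $\omega$ fixed multiples of $\eta$ and of its images under permutations of the coordinates, we obtain weights with marginals $M(M+1)+3\psi_iu$. For large $M$ these weights are non-negative, and the claim follows for $d=3$.

Let $d>3$. If $\boldsymbol\psi$ vanishes outside the coordinates $1$ and $i$, apply the previous case to $(\psi_1,\psi_i,0)$. The third component is uniform, and a digit vector of dimension $d-1$ allows us to write it as a sum of $d-2$ uniform components. A general $\boldsymbol\psi$ is the average, over $i=2,\dots,d$, of the vectors with entries $\kappa-(d-1)\psi_i$ and $(d-1)\psi_i$ in the coordinates $1$ and $i$, and zero elsewhere. Since~\eqref{eq:tilt} is affine in $\boldsymbol\psi$, mixing proves the claim.

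In the finite-dimensional space $L^2(\YY)$, let $\mathcal V_i$ be the subspace of the functions of $Y_i$. By assumption, $\bigcap_i\mathcal V_i$ consists of the constants, so $\sum_i\mathcal V_i^\perp$ is the space of the functions with mean zero. Thus $\kappa(\YY)=\sum_i\psi_i(\YY)$, with $\E[\psi_i(\YY)\mid Y_i]=0$. Given $\YY$, draw $\ZZ$ according to the claim applied to $\boldsymbol\psi(\YY)$. By~\eqref{eq:tilt}, $\PP(Z_i=u\mid Y_i)=1/(2M+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
The probabilities $\pi_1,\dots,\pi_R$ of the steps are commensurable and add up to one, so they are rational. After centering and rescaling, we may assume that $\E[T]=0$ and that the endpoints $t_0<\dots<t_R$ of the steps are integers. Let $m_r=t_r-t_{r-1}$ and $c_r=(t_{r-1}+t_r)/2$, so that $\sum_r\pi_rc_r=0$. We will construct, for some integer $N$, a $\Sigma$-countermonotonic vector with uniform marginals on $[0,N]$ whose sum is distributed as $dN/2+T$. Dividing it by $N$ proves the theorem.

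\smallskip
\emph{Step 1: directions and words.}
For each $r$, define $\vv^r\in\mathbb Z^d$ by
\begin{equation}\label{eq:direction}
v^r_1=m_r+2,\qquad v^r_2=\dots=v^r_{d-1}=m_r+1,\qquad v^r_d=-(d-2)m_r-d .
\end{equation}
Its sum is $m_r$. If $d\notin J$, then $v^r_J$ is zero or greater than $m_r$. Hence
\begin{equation}\label{eq:admissible}
v^r_J\,v^r_{J^c}\le0\quad\text{for every }J .
\end{equation}

The \emph{letter} $(r,j)$ is a linear function on an interval of length $|v_j^r|$. It climbs from $t_{r-1}$ to $t_r$ if $j<d$, and it falls from $t_r$ to $t_{r-1}$ if $j=d$. Its \emph{base point} is the endpoint at which it equals $t_{r-1}$. A \emph{word} is a function obtained by placing finitely many letters side by side. If a word $h$ contains a letter $(r,j)$ with base point $B$, then
\begin{equation}\label{eq:letter}
h(B+\theta v^r_j)=t_{r-1}+\theta m_r,\qquad 0<\theta<1 .
\end{equation}
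All the slopes are smaller than one. Thus $h(x)-x$ is non-increasing whenever the word has no upward jump, and this will be the case for all the words below.

Let $\Pi_r=\prod_j|v_j^r|$. Form a word $\W_r$ with $\Pi_r/|v_j^r|$ copies of each letter $(r,j)$, so that each of these $d$ letters occupies a total length $\Pi_r$. The falling letter is the longest, so it has fewer copies than each of the others. We can therefore order the letters so that every falling letter immediately follows a climbing one, and the word ends with $(r,1)(r,2)$. Then $\W_r$ starts at height $t_{r-1}$, ends at height $t_r$, and has no upward jump.

\smallskip
\emph{Step 2: a centered word.}
The \emph{offset} $o_r$ of a word is the barycenter of the set occupied by the letters $(r,1),\dots,(r,d)$, minus the midpoint of the word. We call a word \emph{centered} if each letter $(r,j)$ occupies a fraction $\pi_r/d$ of its length and $o_r=c_r/d$ for every $r$. Whenever the letters have these proportions, $\sum_r\pi_ro_r=0$. A concatenation of words with these proportions has, as offsets, the length-weighted averages of their offsets. In particular, concatenations of centered words are centered.

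Choose a large integer $\Lambda$ such that each $\pi_r\Lambda$ is a multiple of the length $d\Pi_r$ of $\W_r$. Let $\mathsf V_r$ be the word of length $\pi_r\Lambda$ obtained by repeating $\W_r$, and set
\[
\mathsf C_k=\mathsf V_k\cdots\mathsf V_R\,\mathsf V_1\cdots\mathsf V_{k-1},\qquad k=1,\dots,R.
\]
In $\mathsf C_k$ we have $o_{r+1}-o_r=\Lambda(\pi_r+\pi_{r+1})/2-\Lambda\,1_{\{k=r+1\}}$. Define
\[
\gamma_{r+1}=\frac{\pi_r+\pi_{r+1}}2-\frac{c_{r+1}-c_r}{d\Lambda}\quad(1\le r<R),\qquad\gamma_1=1-\sum_{k\ge2}\gamma_k .
\]
These numbers are rational, and they are positive for large $\Lambda$. Let $n_1,\dots,n_R$ be positive even integers proportional to them, and let
\[
\W=\mathsf C_R^{\,n_R}\cdots\mathsf C_2^{\,n_2}\,\mathsf C_1^{\,n_1},
\]
where powers denote repetition. In $\W$, a copy of $\mathsf V_r$ is followed only by a copy of some $\mathsf V_{r'}$ with $r'\le r+1$, so there is no upward jump. Its offsets satisfy $o_{r+1}-o_r=(c_{r+1}-c_r)/d$ and $\sum_r\pi_ro_r=0$, so $\W$ is centered. Its length $L$ is even, and it ends with $(R,1)(R,2)$ at the maximal height $t_R$.

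\smallskip
\emph{Step 3: periodic functions with coprime factors in their periods.}
Let $\W_+$ and $\W_-$ be obtained by replacing the last two letters of $\W$ by $(R,1)(R,1)$ and by $(R,2)(R,2)$, respectively. Their lengths are $L+1$ and $L-1$. They end at height $t_R$, so any word can follow them without an upward jump. Set
\[
\W_*=\W_+^{\,L}\,\W_-^{\,2L}\,\W_+^{\,L}.
\]
This word contains every letter exactly $4L$ times as often as $\W$ does. For $r<R$, the offsets of $\W_\pm$ are $c_r/d\mp\frac12$, and the midpoints of the $4L$ factors are placed symmetrically in $\W_*$. Hence $\W_*$ has offset $c_r/d$ for $r<R$, and then also for $r=R$. So $\W_*$ is centered. Since the lengths of $\W_\pm$ are congruent to $\pm1$ modulo $L$, the base points of the copies of each letter in $\W_*$ are equidistributed modulo $L$.

Let $\nu$ be a positive multiple of $d!$, and set $p_i=1+4L\nu i$, for $i=1,\dots,d$. The numbers $L,p_1,\dots,p_d$ are pairwise coprime. Indeed, each $p_i$ is coprime to $4L\nu$, while every prime factor of $p_i-p_l$, $i\ne l$, divides $4L\nu$. Let $h_i\colon\RR\to\RR$ be the periodic repetition, starting at $0$, of the centered word $\W_*^{\,\nu i}\,\W$, whose length is $Lp_i$. We take $h_i$ right-continuous. Then $h_i(x)-x$ is non-increasing, and the even number $P=Lp_1\cdots p_d$ is a common period of $h_1,\dots,h_d$.

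\smallskip
\emph{Step 4: coupling the base points modulo $P$.}
Fix $r$ and a permutation $\sigma$ of $\{1,\dots,d\}$. Let $\mathcal B_i\subseteq\{0,\dots,P-1\}$ be the set of the base points of the copies of the letter $(r,\sigma(i))$ in $h_i$ on $[0,P]$. We construct a vector $\BB$ such that each $B_i$ is uniform on $\mathcal B_i$ and
\begin{equation}\label{eq:congruence}
B_\bullet\equiv\tau_r\pmod P,\qquad\text{where }\tau_r=\frac{dP}2+t_{r-1} .
\end{equation}

By the Chinese remainder theorem, it suffices to specify the residues modulo $L,p_1,\dots,p_d$. The set $\mathcal B_i$ has period $Lp_i$. Hence, for a uniform element of $\mathcal B_i$, the residues modulo $p_l$, $l\ne i$, are uniform, independent of each other, and independent of the residue modulo $Lp_i$. A fraction $1-1/p_i$ of the points of $\mathcal B_i$ comes from copies of $\W_*$. So the probability mass function $q_i$ of the residue modulo $L$ satisfies $Lq_i\ge1-1/p_i$. We draw the residues in three stages.
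\begin{enumerate}
\item Draw the residues $\zz$ of $\BB$ modulo $L$, among the solutions of $z_\bullet\equiv\tau_r\pmod L$, with probabilities
\[
L^{1-d}\Big(1+\sum_{i=1}^d\big(Lq_i(z_i)-1\big)\Big).
\]
They are positive, because $\sum_i1/p_i<1$. Their marginals are $q_1,\dots,q_d$, because for $d\ge3$ the coordinates of a uniformly chosen solution are uniform and pairwise independent.
\item Independently for each $i$, draw $B_i$ modulo $p_i$ from the conditional distribution that a uniform element of $\mathcal B_i$ has, given its residue $z_i$ modulo $L$.
\item Independently for each $l$, draw the residues modulo $p_l$ of $(B_i)_{i\ne l}$ uniformly among those that give $B_\bullet\equiv\tau_r\pmod{p_l}$. Since $d-1\ge2$, each of them is uniform given the first two stages.
\end{enumerate}
The resulting vector has the required marginals and satisfies~\eqref{eq:congruence}.

Now keep $r$ fixed, let $\sigma$ be a uniform random permutation, and set $Y_i=(\sigma(i),B_i)$. We check that $\YY$ is connected. Suppose that $f_1(Y_1)=\dots=f_d(Y_d)$, and first fix $\sigma$. For $l\ne i$, the residue of $B_i$ modulo $p_l$ can be changed freely within the support, without changing $B_l$, by compensating in a third coordinate. Hence $f_i$ depends only on $B_i$ modulo $Lp_i$. By the positivity in the first stage, the pair $(B_1\bmod Lp_1,\,B_2\bmod Lp_2)$ takes every value in the product of the two ranges. Thus the common value of the $f_i$ is constant for fixed $\sigma$. Two permutations that agree at some $i$ give the same constant. Since $d\ge3$, this applies to permutations that differ by a transposition, so the constant does not depend on $\sigma$.

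\smallskip
\emph{Step 5: making the sum exact.}
Let $\Theta$ be uniform on $(0,1)$ and independent of all the other variables, and set $X_i^0=B_i+\Theta v^r_{\sigma(i)}$. The letters $(r,1),\dots,(r,d)$ occupy equal lengths, so $X^0_i$ is uniform on the part of $[0,P]$ that they occupy in $h_i$. Since $h_i$ is centered on $[0,P]$, we have $\E[X_i^0]=P/2+c_r/d$. Therefore
\[
\E[B_\bullet]=\frac{dP}2+c_r-\frac{m_r}2=\tau_r .
\]
By~\eqref{eq:congruence}, $\kappa(\YY)=(\tau_r-B_\bullet)/P$ is integer-valued, and it has mean zero. Let $\ZZ$ be given by Lemma~\ref{lem:carry}, with the same large $M$ for all $r$, and set
\[
X_i=P(M+Z_i)+X_i^0,\qquad N=(2M+1)P .
\]

Finally, choose $r$ at random with probabilities $\pi_r$. Then $X_i^0$ is uniform on $[0,P]$ and independent of $Z_i$, so $X_i$ is uniform on $[0,N]$. By the choice of $\ZZ$, by~\eqref{eq:letter} and by periodicity,
\begin{equation}\label{eq:exact}
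X_\bullet-\frac{dN}2=t_{r-1}+\Theta m_r=h_i(X_i),\qquad i=1,\dots,d .
\end{equation}
The middle term has the distribution of $T$. The distribution of $\XX$ is a finite mixture of uniform distributions on open segments, whose directions are permutations of the vectors $\vv^r$.

\smallskip
\emph{Step 6: the remaining subsets.}
We say that $J$ is \emph{settled} for $(\XX,N)$ if, for all points $\xx,\yy$ of these segments and all $k\in\mathbb Z$,
\begin{equation}\label{eq:settled}
(x_J-y_J+kN)(x_{J^c}-y_{J^c}-kN)\le0 .
\end{equation}
Every singleton $J=\{i\}$ is settled. Indeed, by~\eqref{eq:exact} and periodicity, $x_{J^c}-kN$ is the value at $x_i+kN$ of the non-increasing function $x\mapsto dN/2+h_i(x)-x$.

Let $2\le|J|\le d-2$. Number the segments $1,\dots,K$, and take any odd $n=2M'+1\ge dK$. Given that $\XX$ is drawn from the segment $\ell$, use Lemma~\ref{lem:residue} to draw, independently of the position on the segment, a digit vector $\ZZ'$ on $D_{M'}$ with $Z'_J\equiv d\ell\pmod n$. Set
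\[
\XX'=\XX+N(M'\one+\ZZ'),\qquad N'=nN .
\]
Each $Z_i'$ is uniform and independent of $\XX$, so $X'_i$ is uniform on $[0,N']$. The centered sum is unchanged, and $\XX'$ is again carried by finitely many segments with the same directions.

Let $\xx',\yy'$ be points of the new segments. Suppose that they come from $\xx,\yy$ on the segments $\ell,\tilde\ell$, with digits $\zz,\tilde\zz$. For any set $I$, the product in~\eqref{eq:settled} for $(I,\xx',\yy',k',N')$ equals the product for $(I,\xx,\yy,k,N)$, where $k=z_I-\tilde z_I+k'n$. Hence settled sets remain settled. For $I=J$ we have $k\equiv d(\ell-\tilde\ell)\pmod n$. Since $n\ge dK$, either $k=0$ and $\ell=\tilde\ell$, or $|k|\ge d$. In the first case the product is non-positive by~\eqref{eq:admissible}. In the second case its two factors have opposite signs, because $\xx,\yy\in[0,N]^d$. Thus $J$ is settled for $(\XX',N')$.

We repeat this operation for every $J$ with $2\le|J|\le d-2$. Taking $k=0$ in~\eqref{eq:settled}, and noting that the condition is then the same for $J$ and $J^c$, we see that the final vector is $\Sigma$-countermonotonic.
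\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fraction}]
Write $c=p/q$ in lowest terms, with $q\ge1$, and let $m=4d^2q$. We apply the previous construction to the uniform distribution on $[-m/2,m/2]$, so that $R=1$. In Step~2 we can take $\W=\W_1^{\,2}$, which gives $L=2d\Pi_1$. By~\eqref{eq:direction}, $\Pi_1\equiv2d\pmod m$. Choosing $\nu$ to be a multiple of $d!\,m$, we get $p_i\equiv1$ and $P\equiv4d^2\pmod m$.

Since $p$ and $q$ are not both even, there are arbitrarily large odd integers congruent to $p$ modulo $q$. In Step~5 we take $2M+1$ to be one of them. In Step~6 we take every $n\equiv1\pmod m$. The final length then satisfies $N\equiv4d^2p\pmod m$. The sum of the copula is uniform with density $N/m$, and this number differs from $4d^2p/m=c$ by an integer.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bernard2016algorithms}
C.~Bernard and D.~McLeish.
Algorithms for finding copulas minimizing convex functions of sums.
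\emph{Asia-Pacific Journal of Operational Research}, 33(5), 2016. arXiv:1502.02130.

\bibitem{brooks1940}
R.~L. Brooks, C.~A.~B. Smith, A.~H. Stone, and W.~T. Tutte.
The dissection of rectangles into squares.
\emph{Duke Mathematical Journal}, 7:312--340, 1940.

\bibitem{bubenik2007}
P.~Bubenik and J.~Holbrook.
Densities for random balanced sampling.
\emph{Journal of Multivariate Analysis}, 98:350--369, 2007.

\bibitem{cossette2025extremal}
H.~Cossette, E.~Marceau, A.~Mutti, and P.~Semeraro.
Extremal negative dependence and the strongly Rayleigh property.
arXiv:2504.17679, 2025.

\bibitem{craiu2005}
R.~V. Craiu and X.-L. Meng.
Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo.
\emph{Annals of Statistics}, 33:661--697, 2005.

\bibitem{dehn1903}
M.~Dehn.
\"Uber Zerlegung von Rechtecken in Rechtecke.
\emph{Mathematische Annalen}, 57:314--332, 1903.

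\bibitem{federer1969}
H.~Federer.
\emph{Geometric Measure Theory}.
Springer, 1969.

\bibitem{gaffke1981class}
N.~Gaffke and L.~R\"uschendorf.
On a class of extremal problems in statistics.
\emph{Mathematische Operationsforschung und Statistik, Series Optimization}, 12:123--135, 1981.

\bibitem{gross1950}
O.~Gross and R.~Wagner.
A continuous Colonel Blotto game.
RAND Research Memorandum RM-408, 1950.

\bibitem{mao2019sums}
T.~Mao, B.~Wang, and R.~Wang.
Sums of standard uniform random variables.
\emph{Journal of Applied Probability}, 56:918--936, 2019.

\bibitem{mutti2023symmetric}
A.~Mutti and P.~Semeraro.
Symmetric Bernoulli distributions and minimal dependence copulas.
arXiv:2309.17346, 2023.

\bibitem{puccetti2012computation}
G.~Puccetti and L.~R\"uschendorf.
Computation of sharp bounds on the distribution of a function of dependent risks.
\emph{Journal of Computational and Applied Mathematics}, 236:1833--1840, 2012.

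\bibitem{puccetti2015extremal}
G.~Puccetti and R.~Wang.
Extremal dependence concepts.
\emph{Statistical Science}, 30:485--517, 2015.

\bibitem{shaked2007}
M.~Shaked and J.~G. Shanthikumar.
\emph{Stochastic Orders}.
Springer, 2007.

\bibitem{wang2016joint}
B.~Wang and R.~Wang.
Joint mixability.
\emph{Mathematics of Operations Research}, 41:808--826, 2016.

\end{thebibliography}

\end{document}
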